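# Seeds and Anchors: Minimax Limits of Mini-Batch Entropic Gromov-Wasserstein with Applications to GENOT

Claude

*Autonomous unpublished manuscript*

## Abstract

GENOT learns entropic Gromov-Wasserstein (GW) couplings by solving a discrete problem on each mini-batch. Different batches may select different solutions, and the model is then trained on their mixture. We ask how much a better discrete solver could help, measuring performance by the worst-case excess objective of this mixture. We consider the balanced problem at fixed regularization $\varepsilon$, with continuous symmetric nonnegative costs that vanish on the diagonal and have maximum 1. For all such costs and every $\varepsilon<1$, a solver that shares nothing between batches has a constant excess at every batch size $n$. The threshold 1 is sharp. If the batches share a random seed and $k\le n$ anchor samples, the minimax excess for $\varepsilon<1$ and costs of negative type is of order exactly $(\sqrt n+k)^{-1/2}$, in any dimension. Thus a seed alone gives $n^{-1/4}$, and a random fused term attains this rate. For the $\ell_\infty$ cost in dimension $d$ and $\varepsilon<1/2$, a seed leaves a constant excess unless $n\gtrsim\sqrt d$. Anchors give $O(k^{-1/2})$ for all costs. The upper bounds assume that the discrete problems are solved exactly.

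## 1 Introduction

**Mini-Batch Gromov-Wasserstein in Generative Modeling.** Klein, Uscidda, Theis and Cuturi [1] introduced GENOT to learn stochastic maps between incomparable spaces, such as two modalities of single-cell data. Each training step draws $n$ source and $n$ target points, couples them with a discrete solver, and passes pairs from this coupling to a flow matching loss. Since the solver only evaluates the costs, any cost can be used. The authors leave the mini-batch bias unquantified. They argue that it should be mild because entropic optimal transport (EOT) has parametric statistical rates. For linear EOT, such rates are known for the coupling itself [2]. For quadratic EOT with squared Euclidean costs, they are known for the optimal value [3].

**Current Limitations of Mini-Batch Solvers.** The quadratic problem is not convex, so an average of good couplings can be bad. This is observed in [1, App. A and E.2], where three remedies are tested: adding a fused term, changing the cost, and initializing the solver from the network. The first two depend on the data at hand. The third requires solving an ODE at every step. This raises the question of what a solver can guarantee without consulting the network. The answer depends on what the batches have in common:

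- **S0**: nothing, as in the GENOT algorithm;
- **S1**: a *seed*, drawn once and independently of the data;
- **S2**: a seed and $k$ *anchor* samples from each marginal, also drawn once.

**Contributions.** Under the standing assumptions of §2, with costs scaled to have maximum 1, we prove the following.

- Under S0, every solver has a constant worst-case excess when $\varepsilon<1$. When $\varepsilon>1$, exact minimization on each batch has excess $O(n^{-1/2})$.
- Under S1 and S2, every solver has worst-case excess $\Omega((\sqrt n+k)^{-1/2})$ when $\varepsilon<1$. Both lower bounds hold for all costs, on instances with a unique optimal coupling.
- For costs of negative type, such as the squared Euclidean cost, a random fused term attains $O(n^{-1/4})$ under S1, with no dependence on the dimension.
- No such guarantee holds for general costs. For the $\ell_\infty$ cost, $\varepsilon<1/2$ and $n\ll\sqrt d$, every S1 solver has an instance on which it does essentially no better than the independent coupling, which is far from optimal.
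- Under S2, one quadratic solve on $k\le n$ anchors, followed by linear solves on the batches, attains $O(k^{-1/2})$ for all costs.

## 2 Background

**Notations.** Let $\mathcal X,\mathcal Y$ be compact metric spaces. The costs $c_{\mathcal X},c_{\mathcal Y}$ are continuous, symmetric and nonnegative, vanish on the diagonal, and have maximum 1. For other maxima, replace $\varepsilon$ by $\varepsilon/(\max c_{\mathcal X}\max c_{\mathcal Y})$. A cost is of *negative type* if its negative is conditionally positive definite, the condition used in [1, Prop. 3.1]. Examples are $\|x-x'\|_2^p$ for $0<p\le2$ and $\|x-x'\|_1$.

We write $\Pi(\mu,\nu)$ for the couplings of two probability measures, $I(\pi)=\mathrm{KL}(\pi|\pi_1\otimes\pi_2)$, and $\|\cdot\|_1$ for the total variation norm. Unless stated otherwise, the constants $C,\kappa>0$ depend only on $\varepsilon>0$ and may change from line to line.

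**Linear Entropic OT.** For a cost with $|c|\le R$, the problem
$$\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\varepsilon I(\pi)\tag{LEOT}$$
has a unique solution $\pi_c$. Its density with respect to $\mu\otimes\nu$ is $p_c=e^{(f\oplus g-c)/\varepsilon}\in[e^{-4R/\varepsilon},e^{4R/\varepsilon}]$. The potentials can be chosen so that $|f|,|g|\le 2R$ and $\int p_c(x,\cdot)\,d\nu=\int p_c(\cdot,y)\,d\mu=1$ for all $x,y$ (see, e.g., [2]).

**Quadratic Entropic OT.** For measures $\gamma,\gamma'$ on $\mathcal X\times\mathcal Y$, set
$$K\gamma(x,y)=\int c_{\mathcal X}(x,x')c_{\mathcal Y}(y,y')\,d\gamma(x',y'),\qquad B(\gamma,\gamma')=\int K\gamma\,d\gamma'.$$
The distortion $\int|c_{\mathcal X}-c_{\mathcal Y}|^2d(\pi\otimes\pi)$ equals $-2B(\pi,\pi)$ plus a term that depends only on the marginals. The entropic GW problem is therefore
$$F^\star=\min_{\pi\in\Pi(\mu,\nu)}F(\pi),\qquad F(\pi)=-2B(\pi,\pi)+\varepsilon I(\pi).\tag{QEOT}$$
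The minimum is attained [1, App. B.1]. The *excess* of $\pi\in\Pi(\mu,\nu)$ is $\mathcal E(\pi)=F(\pi)-F^\star$.

For a continuous $c_0$, comparing a minimizer with nearby points on segments and using the convexity of $I$ on $\Pi(\mu,\nu)$ gives
$$\pi\text{ minimizes }F(\pi)+\textstyle\int c_0\,d\pi\quad\Longrightarrow\quad\pi=\pi_{c_0-4K\pi}.\tag{1}$$

**Mini-Batch Solvers.** A batch consists of $n$ i.i.d. samples from $\mu$ and, independently, $n$ from $\nu$. We denote their empirical measures by $\mu_n,\nu_n$. A *solver* is any measurable, possibly randomized, rule that maps a batch and a shared state $\omega$ to a coupling $\gamma\in\Pi(\mu_n,\nu_n)$. It knows the spaces, the costs and $\varepsilon$, and its running time is unrestricted. The state $\omega$ contains the seed and the anchors, and is independent of the batches.

Given $\omega$, each training pair in [1, Alg. 1] has law
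$$\bar\pi=\mathbb E[\gamma\mid\omega]\in\Pi(\mu,\nu).$$
The expected training loss is the GENOT loss of $\bar\pi$, so $\bar\pi$ is what a perfectly trained model reproduces. We study
$$\mathcal R_{n,k}=\inf_{\text{solvers}}\ \sup_{\mu,\nu}\ \mathbb E_\omega\,\mathcal E(\bar\pi),$$
where the solver has $k$ anchors and chooses the law of its seed. The case $k=0$ is S1. We write $\mathcal R_n^{\emptyset}$ for the same quantity under S0.

## 3 Limits of Mini-Batch Quadratic Solvers

We treat S0 in §3.1 and give a lower bound for S1 and S2 in §3.2. We match it with a seed in §3.3, show in §3.4 that seeds do not handle every cost, and use anchors in §3.5. All proofs are in App. B.

### 3.1 Solvers That Share Nothing

**Theorem 3.1 (Threshold without sharing).** *For any costs:*

1. *If $\varepsilon<1$, then $\mathcal R_n^\emptyset\ge\kappa$ for all $n$.*
2. *If $\varepsilon>1$, any solver that returns a minimizer of $F$ on $\Pi(\mu_n,\nu_n)$ satisfies $\mathcal E(\bar\pi)\le Cn^{-1/2}$ for all $\mu,\nu$.*

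The first statement covers every rule for initializing, canonicalizing or breaking ties within a batch. The hard instances have two points in each space. As the source proportions cross $1/2$, the optimal alignment flips. But $\bar\pi$ is a polynomial in these proportions, so it must either miss the flip or pass through an uninformative coupling.

The quadratic modality translation experiment of [1] uses mean-normalized costs and $\varepsilon=10^{-4}$, far below the threshold.

### 3.2 Extension to Seeds and Anchors

A seed can randomize the place where the solver flips. Spreading the flip over a window of width $T$ costs order $T$, since the solver sometimes chooses the worse alignment. The flip itself has width at least of order $n^{-1/2}$, so it hits a typical instance in the window with probability of order $n^{-1/2}/T$. The two losses balance at $n^{-1/4}$.

**Theorem 3.2 (Lower bound with sharing).** *For any costs, $\varepsilon<1$, $n\ge1$ and $k\ge0$,*
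$$\mathcal R_{n,k}\ge\kappa\,(\sqrt n+k)^{-1/2}.$$
*This bound and Theorem 3.1(1) remain true if the supremum is restricted to two-point marginals for which (QEOT) has a unique solution.*

Both bounds also apply to the fused problem of [1, §3.3] with quadratic weight $\alpha>\varepsilon$, with constants that also depend on $\alpha$. It suffices to take constant features.

### 3.3 Selecting a Solution with a Random Fused Term

**Constructing the Fused Term.** By Schoenberg's theorem, a cost of negative type has the form $c_{\mathcal X}(x,x')=\|e(x)-e(x')\|^2$, where $e$ is a continuous map into the unit ball of a Hilbert space. Its image is compact, so we may project it onto a finite-dimensional subspace while changing the cost by at most $1/n$. Set $\varphi(x)=(1,\|e(x)\|^2,e(x))$, and define $\psi$ on $\mathcal Y$ in the same way. The seed is a matrix $G$ with independent standard Gaussian entries. It defines
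$$c_G(x,y)=\mathrm{clip}_{[-1,1]}\big(n^{-1/4}\,\varphi(x)^\top G\,\psi(y)\big).$$
This term requires no features common to the two spaces.

**Theorem 3.3 (Optimal seeded solver).** *Suppose that both costs are of negative type. The solver that minimizes $F(\gamma)+\int c_G\,d\gamma$ over $\Pi(\mu_n,\nu_n)$ satisfies $\mathbb E\,\mathcal E(\bar\pi)\le Cn^{-1/4}$ for all $\mu,\nu$.*

**Why Is the Rate Independent of the Dimension?** The near-optimal couplings may form a continuum, or clusters at many scales. The next lemma handles all such configurations at once, without a logarithmic loss.

**Lemma 3.4 (Isolation in mean square).** *Let $\mathcal T$ be a compact metric space, $m:\mathcal T\to\mathbb R^N$ continuous, and $f:\mathcal T\to\mathbb R$ bounded and lower semicontinuous. Let $G\sim\mathcal N(0,I_N)$. Let $D_G(\delta)$ be the diameter of the set of vectors $m_\tau$ for which $\langle G,m_\tau\rangle-f_\tau$ is within $\delta$ of its maximum. Then*
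$$\mathbb E\,D_G(\delta)^2\le48\,\delta\;\mathbb E\sup_\tau|\langle G,m_\tau\rangle|.$$

### 3.4 Seeds Do Not Handle Every Cost

Freedom in the choice of cost is a central aim of GENOT. The assumption of negative type, however, cannot be dropped from Theorem 3.3, whichever seeded solver is used.

**Theorem 3.5 (The batch size must grow with the dimension).** *Let $\mathcal X=[-\frac12,\frac12]^d$ and $c_{\mathcal X}(x,x')=\|x-x'\|_\infty$, let $c_{\mathcal Y}$ be any cost, and let $\varepsilon<1/2$. There is $g_\varepsilon>0$, depending only on $\varepsilon$, with the following property. For every $\beta\in(0,\frac12)$ there is $\kappa_\beta>0$, depending only on $\beta$, such that for $n\le\kappa_\beta\sqrt d$ every S1 solver has an instance with*
$$\mathbb E\,F(\bar\pi)\ge F(\mu\otimes\nu)-\beta,\qquad F^\star\le F(\mu\otimes\nu)-g_\varepsilon+\beta.$$

The source distribution has two clusters, which a batch can easily tell apart. The obstacle is that independent batches cannot agree on which cluster is which. The example lies on the grid $\{-\frac12,0,\frac12\}^d$, where the $\ell_\infty$ distance is the shortest-path distance of a neighborhood graph. It is therefore a graph-geodesic cost, a class favored in [1].

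### 3.5 One Algorithm for Any Cost

Anchors provide the common reference that is missing in §3.4.

> **Algorithm 1 (Anchored GENOT).**
> 1. Draw $k$ samples from each marginal, and compute a minimizer $\hat\gamma$ of $F$ on $\Pi(\mu_k,\nu_k)$.
> 2. Freeze the inter-domain cost $\hat c=-4K\hat\gamma$.
> 3. Run GENOT with the *linear* solver (LEOT), cost $\hat c$ and regularization $\varepsilon$.

The algorithm is simulation-free and only evaluates the costs.

**Theorem 3.6 (Anchored solver).** *For any costs and $1\le k\le n$, Algorithm 1 satisfies $\mathbb E\,\mathcal E(\bar\pi)\le Ck^{-1/2}$ for all $\mu,\nu$.*

Theorems 3.2, 3.3 and 3.6 combine as follows.

**Corollary 3.7 (Minimax rates).** *Let $\varepsilon<1$. For any costs, $\mathcal R_{n,k}\asymp k^{-1/2}$ when $\sqrt n\le k\le n$. For costs of negative type,*
$$\mathcal R_{n,k}\asymp(\sqrt n+k)^{-1/2}\qquad\text{for all }0\le k\le n.$$
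*The implied constants depend only on $\varepsilon$.*

## 4 Related Work and Discussions

**Statistics of Entropic OT and GW.** Rigollet and Stromme [2] proved dimension-free rates for linear EOT couplings. Step 2 of Lemma B.1 is a form of their strong concavity argument. Leung, Okada and Wong [4] give minimax rates for linear EOT jointly in $n$ and $\varepsilon$. In the quadratic setting, Zhang et al. [3] estimate the optimal value at the parametric rate. Rioux, Goldfeld and Kato [5] establish convexity at large $\varepsilon$ and discuss the role of symmetries. Theorem 3.1(2) rests on the same convexity phenomenon. Guarantees for a single empirical solution do not control an average of solutions in the nonconvex regime.

**Mini-Batches and Biases.** Fatras et al. [6] study averaged batch couplings, including GW couplings. Recent rates for expected batch plans [7, 8] concern linear OT. The closest work to ours is [1] itself, which identifies the mixing problem empirically. We know of no earlier lower bound for this problem that holds for all solvers. The linearized cost in Algorithm 1 is that of Peyré, Cuturi and Solomon [9]. Extending a GW solution from a subsample is also an existing idea [10]. Our contribution there is the guarantee for arbitrary costs and its optimality.

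**Replicability and Tie-Breaking.** Agreement between independent samples under a shared seed is the subject of replicable learning. The sliding-parameter argument in Theorem 3.2 is adapted from the coin problem of Impagliazzo et al. [11]. Exact agreement has a dimension-dependent price already for mean estimation [12], whereas GENOT only needs agreement in mean square. The continuity obstruction in Theorem 3.1 is related to the one for canonicalization [13].

Lemma 3.4 is in the spirit of the isolation lemma [14], and its proof uses the Maurey-Pisier rotation of Gaussian vectors. Theorem 3.5 combines the random sets of size about $\sqrt d$ from the disjointness problem [15] with the nonadaptive case of the revealment inequality [16].

**Conclusion.** Below the convexity threshold, larger batches alone cannot make GENOT uniformly accurate for the quadratic problem. For costs of negative type, a seed restores a guarantee, at the optimal rate $n^{-1/4}$. One shared batch restores the rate $n^{-1/2}$ for every cost.

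# Appendix

## A Limitations

- We treat the balanced problem with fixed costs and measure error in the objective. Errors from training the network are not included.
- The upper bounds assume global minimization of the discrete quadratic problems. Algorithm 1 needs this only once. The constants are not optimized and grow at least exponentially in $1/\varepsilon$.
- The shared state is fixed before training. The lower bounds do not cover solvers that keep updating it, such as the network-based initialization of [1].
- We do not settle the case $\varepsilon=1$, and we do not claim that the power $\sqrt d$ in Theorem 3.5 is optimal.

## B Propositions and Proofs

Throughout, $\chi(z)=z\log z$, and minimizers are selected measurably.

### B.1 Proofs of Theorem 3.1(1) and Theorem 3.2

**Step 1: Two-point instances.** In each space, choose two points at cost 1 and label them $\pm1$. On these points, $c_{\mathcal X}=(1-xx')/2$ and $c_{\mathcal Y}=(1-yy')/2$. Fix $b\in(0,1)$ with $\varepsilon<1-b^2$. Let $\mu_\theta$ have mean $\theta$ and let $\nu$ have mean $b$.

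A coupling is determined by $m=\int xy\,d\pi$, through $\pi(x,y)=(1+\theta x+by+mxy)/4$. Since $B(\pi,\pi)=(1-\theta^2-b^2+m^2)/4$, the objective equals, up to a term independent of $m$,
$$\Phi_\theta(m)=-\frac{m^2}2+\frac\varepsilon4\sum_{x,y=\pm1}\chi(1+\theta x+by+mxy).$$

The function $\Phi_0$ is even and $\Phi_0''(0)=-1+\varepsilon/(1-b^2)<0$. Hence $\Phi_0(\pm m_1)<\Phi_0(0)$ for some $m_1\in(0,1-b)$. By continuity, there are $\kappa_0,m_0,\theta_0\in(0,\frac12)$ such that $\pm m_1$ are feasible and $\Phi_\theta(m)\ge\Phi_\theta(\pm m_1)+\kappa_0$ whenever $|\theta|\le\theta_0$ and $|m|\le m_0$.

Now let $\theta,m>0$ with $-m$ feasible. Then $\theta+b+m\le1$, so $m$ is feasible too. Since $\chi'''\le-1/4$ on $(0,2]$,
$$\begin{aligned}\Phi_\theta(m)-\Phi_\theta(-m)&=\frac\varepsilon4\sum_{x,y,z=\pm1}xyz\,\chi(1+\theta x+by+mz)\\&=\frac\varepsilon4\int_{-\theta}^{\theta}\!\int_{-b}^{b}\!\int_{-m}^{m}\chi'''(1+r+s+t)\,dt\,ds\,dr\le-\frac{\varepsilon\theta bm}2.\end{aligned}\tag{2}$$
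The case $\theta<0$ follows from $\Phi_{-\theta}(-m)=\Phi_\theta(m)$. After decreasing $\kappa_0$, we obtain for all $|\theta|\le\theta_0$:
$$\mathcal E(\pi)\ge\kappa_0\ \text{ if }|m|\le m_0,\qquad\mathcal E(\pi)\ge\kappa_0|\theta|\ \text{ if }\theta m\le0.\tag{3}$$

The solution is unique for $0<|\theta|\le\theta_0$. Indeed, $\Phi_\theta''$ is strictly convex, so $\Phi_\theta$ has at most two local minimizers. There is one of each sign because $\Phi_\theta(\pm m_1)<\Phi_\theta(0)$. By (2), the one with $\theta m<0$ is not global.

**Step 2: No sharing.** Fix a solver and a value of $\omega$. Let $\bar\pi_\theta$ be its expected coupling on $(\mu_\theta,\nu)$, and let $m(\theta)=\int xy\,d\bar\pi_\theta$. This is the expectation of a statistic bounded by 1. The batch has Fisher information $n/(1-\theta^2)$, so the Cauchy-Schwarz inequality gives
$$|m'(\theta)|\le2\sqrt n\qquad\text{for }|\theta|\le\theta_0.\tag{4}$$

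If $m$ vanishes somewhere on $[-\theta_0,\theta_0]$, then by (3) the excess is at least $\kappa_0$ on an interval of parameters. Otherwise $m$ has constant sign, and the excess is at least $\kappa_0\theta_0$ at one endpoint. This proves Theorem 3.1(1), with an instance $\theta\neq0$.

**Step 3: Averaging over the instance.** Keep $\omega$ fixed and set $T=\theta_0(\sqrt n+k)^{-1/2}$. If $m$ has no zero in $[-T,T]$, then (3) shows that the average excess over this interval is at least $\kappa_0T/4$. If it has a zero, then by (4) we have $|m|\le m_0$ on a subinterval of length at least $\min\{T,m_0/(2\sqrt n)\}$. Since $T^2\sqrt n\le1$, both cases give
$$\frac1{2T}\int_{-T}^T\mathcal E(\bar\pi_\theta)\,d\theta\ge\frac{\kappa_0}4\min\Big\{T,\frac{m_0}{T\sqrt n}\Big\}\ge\frac{\kappa_0m_0}4\,T.\tag{5}$$

**Step 4: Averaging over the shared state.** The law of $\omega$ depends on $\theta$ only through the source anchors $x_1,\dots,x_k$. Its likelihood ratio with respect to $\theta=0$ is
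$$\prod_i(1+\theta x_i)\ge\exp\Big(\theta\sum_ix_i-k\theta^2\Big).$$
Under $\theta=0$, the event $|\sum_ix_i|\le2\sqrt k$ has probability at least $3/4$. On this event, the ratio is at least $e^{-3}$ for all $|\theta|\le T$, because $kT^2\le1$. The excess is nonnegative, so Fubini's theorem and (5) yield
$$\frac1{2T}\int_{-T}^T\mathbb E_\theta\,\mathcal E(\bar\pi_\theta)\,d\theta\ge\frac{3e^{-3}\kappa_0m_0}{16}\,T.$$
Removing $\theta=0$ does not change the integral. This proves Theorem 3.2. ∎

### B.2 Proof of Theorem 3.5

**Step 1: The instances.** Let $\ell=\lceil\sqrt{d\log(1/\beta)}\rceil$. Since $1\le n\le\kappa_\beta\sqrt d$, a small enough $\kappa_\beta$ ensures that
$$\ell<d,\qquad 1/d\le\beta,\qquad n\ell/d\le2\beta.$$
For $\sigma\in\{\pm1\}^d$, let $\mu_\sigma$ be the law of the vector with coordinates $x_i=\frac12s\,\sigma_i\mathbf 1\{i\in A\}$. Here $s$ is a uniform sign and $A$ is an independent uniform $\ell$-subset of $\{1,\dots,d\}$. Given $\sigma$, the point $x$ determines $s$ and $A$. Let $\nu$ be uniform on two points at cost 1, labeled $\pm1$. On the support of $\mu_\sigma$,
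$$2c_{\mathcal X}(x,x')=1+\frac{1-ss'}2-\mathbf 1\{x=x'\}-\mathbf 1\{s\ne s',\,A\cap A'=\emptyset\}.$$

For $\pi\in\Pi(\mu_\sigma,\nu)$, let $v(x)=\mathbb E_\pi[y|x]$ and $m=\mathbb E_\pi[sy]$. Then $|v|\le1$ and $\int v\,d\mu_\sigma=0$. Therefore
$$F(\pi)-F(\mu_\sigma\otimes\nu)=\iint c_{\mathcal X}(x,x')v(x)v(x')\,d\mu_\sigma\, d\mu_\sigma+\varepsilon I(\pi)=-\frac{m^2}4+\varepsilon I(\pi)+\zeta.\tag{6}$$
The error $\zeta$ comes from the two indicators. Since $\mathbb P(A=A')\le1/d$ and $\mathbb P(A\cap A'=\emptyset)\le e^{-\ell^2/d}\le\beta$, we have $|\zeta|\le\beta/2$.

**Step 2: The optimum.** Consider the coupling under which, given $x$, we have $y=s$ with probability $(1+m)/2$. It has $I=\frac12(\chi(1+m)+\chi(1-m))=m^2/2+O(m^4)$. For $\varepsilon<1/2$, it follows that
$$g_\varepsilon:=\max_{0\le m\le1}\Big\{\frac{m^2}4-\frac\varepsilon2\big(\chi(1+m)+\chi(1-m)\big)\Big\}>0.$$
By (6), $F^\star\le F(\mu_\sigma\otimes\nu)-g_\varepsilon+\beta$ for every $\sigma$.

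**Step 3: Any seeded solver.** Fix the seed, and let $m(\sigma)$ be the value of $m$ for $\bar\pi$. Replacing $\sigma$ by $-\sigma$ leaves $\mu_\sigma$ unchanged and reverses the labels $s$. Thus $m$ is an odd function of $\sigma$.

Let $\xi$ collect the signs $s_j$, the sets $A_j$, the target samples and the solver's private randomness. Its law does not depend on $\sigma$. We have $m(\sigma)=\mathbb E_\xi T_\xi(\sigma)$, where $T_\xi=\int sy\,d\gamma\in[-1,1]$ depends only on the coordinates of $\sigma$ in $U=A_1\cup\dots\cup A_n$.

The Fourier-Walsh coefficient $\widehat T_\xi(S)$ vanishes unless $S\subseteq U$. For nonempty $S$, the Cauchy-Schwarz inequality gives
$$\widehat m(S)^2\le\mathbb P(S\subseteq U)\,\mathbb E_\xi\widehat T_\xi(S)^2\le\frac{n\ell}d\,\mathbb E_\xi\widehat T_\xi(S)^2.$$
Since $\widehat m(\emptyset)=0$, Parseval's identity gives $\mathbb E_\sigma m(\sigma)^2\le n\ell/d\le2\beta$ for uniform $\sigma$. Averaging over the seed, some $\sigma$ satisfies $\mathbb E_\omega m^2\le2\beta$. For this $\sigma$, (6) and $I\ge0$ give the claim. ∎

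### B.3 A Uniform Estimate for Linear EOT

Let $\varphi$ and $\psi$ be continuous maps from $\mathcal X$ and $\mathcal Y$ into Euclidean spaces of any dimension, and let $c_0$ be a continuous cost on $\mathcal X\times\mathcal Y$. Suppose that $\|\varphi\|,\|\psi\|,|c_0|\le R$. Set $\Psi=\varphi\otimes\psi$ and $M(\gamma)=\int\Psi\,d\gamma$.

For $\|a\|\le R$, let $\pi_a$ and $\gamma_a$ solve (LEOT) with cost $c_0+\langle a,\Psi\rangle$, for the marginals $(\mu,\nu)$ and $(\mu_n,\nu_n)$ respectively. Let $p_a$ be the density of $\pi_a$, and define
$$Z=\sup_{\|a\|\le R}\Big\{\|M(\gamma_a-\pi_a)\|+|I(\gamma_a)-I(\pi_a)|+\Big|\int c_0\,d(\gamma_a-\pi_a)\Big|+\|\gamma_a-p_a\cdot\mu_n\otimes\nu_n\|_1\Big\}.$$

**Lemma B.1.** *We have $\mathbb EZ^2\le C/n$, where $C$ depends only on $R$ and $\varepsilon$. This also holds if $\mu,\nu$ are uniform on finite lists and the two samples are drawn from them without replacement, independently of each other.*

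*Proof.* **Step 1: Empirical processes.** Call a family $(h_\tau)$ of functions *small* if it is uniformly bounded by $C$ and
$$\mathbb E\sup_\tau\Big|\frac1n\sum_i\varsigma_ih_\tau(x_i)\Big|\le\frac C{\sqrt n}$$
for all points $x_1,\dots,x_n$, where the $\varsigma_i$ are independent uniform signs. A single bounded function is small. So are a bounded family of constants and the family $\langle w,\varphi(\cdot)\rangle$ with $\|w\|\le C$.

Smallness is preserved by sums and, by the contraction principle, by composition with Lipschitz functions. By polarization, it is preserved by products. If the families $(h_\tau(\cdot,y))_\tau$ are small uniformly in $y$, then $(\int h_\tau(\cdot,y)\,d\nu(y))_\tau$ is small by Jensen's inequality.

For a small family, symmetrization and the Efron-Stein inequality give
$$\mathbb E\sup_\tau|(\mu_n-\mu)h_\tau|^2\le C/n.\tag{7}$$
The expectation of a convex function of $\mu_n$ is no larger without replacement than with replacement ([17, Thm. 4], whose proof applies to vector sums). So (7) holds in that case too.

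Now suppose that a family on $\mathcal X\times\mathcal Y$ has uniformly small sections in each variable. Write
$$\mu_n\otimes\nu_n-\mu\otimes\nu=(\mu_n-\mu)\otimes\nu_n+\mu\otimes(\nu_n-\nu).$$
Jensen's inequality and the independence of the two samples extend (7) to this difference.

The potential of $\pi_a$ is
$$f_a(x)=-\varepsilon\log\int e^{(g_a(y)-c_0(x,y)-\langle a,\Psi(x,y)\rangle)/\varepsilon}\,d\nu(y).$$
For fixed $y$, the exponent combines a bounded constant, a fixed bounded function of $x$, and a bounded linear form in $\varphi(x)$. Hence $(f_a)$ is small, and likewise $(g_a)$. It follows that $p_a$, $\chi(p_a)$, $c_0p_a$ and $\langle w,\Psi\rangle p_a$, with $\|w\|\le1$, have uniformly small sections.

**Step 2: Comparing the densities.** Write the density of $\gamma_a$ with respect to $\mu_n\otimes\nu_n$ as $\hat p_a=p_ae^{u\oplus v}$, with $\int v\,d\nu_n=0$. Both densities lie in $[1/L,L]$ for some $L=L(R,\varepsilon)$. Let $r_a(x)=(\nu-\nu_n)p_a(x,\cdot)$ and $r_a'(y)=(\mu-\mu_n)p_a(\cdot,y)$. In the empirical $L^2$ norms, the marginal constraints give
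$$\frac{\|u\|^2+\|v\|^2}L=\frac{\|u\oplus v\|^2}L\le\langle\hat p_a-p_a,u\oplus v\rangle=\langle u,r_a\rangle+\langle v,r_a'\rangle.$$
Therefore
$$\|\hat p_a-p_a\|^2\le L^2\|u\oplus v\|^2\le L^4(\|r_a\|^2+\|r'_a\|^2).$$
Applying (7) to each section yields $\mathbb E\sup_a\|\hat p_a-p_a\|^2\le C/n$. This bounds the last term of $Z$. In the other three terms, it lets us replace $\hat p_a$ by $p_a$, and Step 1 bounds what remains. ∎

**Fixed Costs.** Let $\gamma_c$ be the batch solution of (LEOT) for a fixed continuous cost with $|c|\le4$. The measure $\tilde\gamma=p_c\cdot\mu_n\otimes\nu_n$ has mean $\pi_c$. Moreover, $\mathbb EB(\tilde\gamma,\tilde\gamma)=B(\pi_c,\pi_c)+O(1/n)$, the error coming from repeated indices. Joint convexity of KL gives $I(\mathbb E\gamma_c)\le\mathbb EI(\gamma_c)$. Lemma B.1 with $\Psi=0$ now yields
$$|\mathbb EF(\gamma_c)-F(\pi_c)|\le Cn^{-1/2},\qquad F(\mathbb E\gamma_c)\le F(\pi_c)+Cn^{-1/2}.\tag{8}$$
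Take $c=-4K\pi^\star$ for a solution $\pi^\star$ of (QEOT). Then (1) and (8) give
$$\mathbb E\min_{\Pi(\mu_n,\nu_n)}F\le F^\star+Cn^{-1/2}.\tag{9}$$

**The Price of Mixing.** Let $\gamma,\gamma'$ be independent outputs of a solver given $\omega$. Bilinearity of $B$ and joint convexity of KL give
$$F(\bar\pi)\le\mathbb E\big[F(\gamma)+B(\gamma-\gamma',\gamma-\gamma')\,\big|\,\omega\big].\tag{10}$$

### B.4 Proofs of Theorem 3.6 and Theorem 3.1(2)

**Step 1: Pooling two batches.** A general cost need not have a bounded feature map, so we build one from the data. Take two independent batches of size $k$, and let $\mu^\circ,\nu^\circ$ be the pooled empirical measures. Condition on the pooled lists, each in random order. Each batch is then a sample without replacement from them.

Define $\varphi(x)=c_{\mathcal X}(x,\cdot)\in L^2(\mu^\circ)$ and $\psi(y)=c_{\mathcal Y}(y,\cdot)\in L^2(\nu^\circ)$. Both have norm at most 1. If $\gamma$ has density $\rho_\gamma$ with respect to $\mu^\circ\otimes\nu^\circ$, then
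$$K\gamma=\langle\rho_\gamma,\Psi\rangle,\qquad B(\gamma,\gamma')=\langle\rho_\gamma,M(\gamma')\rangle.\tag{11}$$

Let $\gamma_a$, $\gamma_a'$ and $\pi_a^\circ$ solve (LEOT) with cost $\langle a,\Psi\rangle$ on the first batch, the second batch and the pooled marginals. Here $\|a\|\le R:=16e^{16/\varepsilon}$. By (1), a minimizer $\gamma$ of $F$ for any of these three pairs of marginals has $\rho_\gamma\le4e^{16/\varepsilon}$. It therefore belongs to the corresponding family, with $a=-4\rho_\gamma$.

Let $Z$ be the sum of the errors in Lemma B.1 for the two batches, so that $\mathbb EZ\le Ck^{-1/2}$. All members of the three families have densities at most $C$ with respect to $\mu^\circ\otimes\nu^\circ$. By (11), replacing one argument of $B$ by another coupling with the same parameter $a$ changes $B$ by at most $CZ$. In particular,
$$\sup_a\big(|F(\gamma_a)-F(\pi^\circ_a)|+|F(\gamma_a')-F(\pi_a^\circ)|\big)\le CZ.\tag{12}$$

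**Step 2: Anchors.** Let the first batch be the anchors. Then $\hat\gamma=\gamma_a$ and $\hat c=\langle a,\Psi\rangle$ for $a=-4\rho_{\hat\gamma}$. The cost $\hat c$ depends only on the anchors. Conditionally on them, apply (8) first with batch size $n$ and then with batch size $k$. Together with (12) and (9), this gives
$$\mathbb EF(\bar\pi)\le\mathbb EF(\pi_{\hat c})+\frac C{\sqrt n}\le\mathbb EF(\gamma_a')+\frac C{\sqrt k}\le\mathbb EF(\hat\gamma)+\frac C{\sqrt k}\le F^\star+\frac C{\sqrt k}.$$
This proves Theorem 3.6.

**Step 3: The convex regime.** Let $\varepsilon>1$. If $\pi,\pi'$ have the same marginals, subtracting $1/2$ from both costs does not change $B(\pi-\pi',\pi-\pi')$. This quantity is therefore at most $\frac14\|\pi-\pi'\|_1^2$. Pinsker's inequality then gives
$$\frac{F(\pi)+F(\pi')}2-F\Big(\frac{\pi+\pi'}2\Big)\ge\frac{\varepsilon-1}8\|\pi-\pi'\|_1^2.\tag{13}$$

Take $k=n$ in Step 1, and let $\gamma=\gamma_a$ and $\gamma'=\gamma'_{a'}$ be the two outputs of the solver. The pooled minimizer belongs to the family $(\pi_a^\circ)$. By (12), $\pi_a^\circ$ and $\pi_{a'}^\circ$ are thus both within $CZ$ of the pooled minimum, and (13) gives $\|\pi^\circ_a-\pi^\circ_{a'}\|_1^2\le CZ$. Replacing arguments as in Step 1, we obtain $B(\gamma-\gamma',\gamma-\gamma')\le CZ$. Theorem 3.1(2) now follows from (9) and (10). ∎

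### B.5 Proofs of §3.3

*Proof of Lemma 3.4.* **Step 1: Reduction to one variable.** Let $\Delta(g,g')$ be the supremum of $|\langle g',m_\tau-m_{\tau'}\rangle|$ over pairs $\tau,\tau'$ that are $\delta$-maximizers at $g$. For an independent copy $G'$ of $G$, we have $\mathbb E\Delta(G,G')^2\ge\mathbb ED_G(\delta)^2$. Put $G_\alpha=G\cos\alpha+G'\sin\alpha$. For each $\alpha$, the pair $(G_\alpha,\dot G_\alpha)$ has the law of $(G,G')$. Hence
$$\mathbb ED_G(\delta)^2\le\mathbb E\int_0^1\Delta(G_\alpha,\dot G_\alpha)^2\,d\alpha.$$

**Step 2: A deterministic bound.** Fix $G,G'$ and let $\rho=\sup_\tau(|\langle G,m_\tau\rangle|+|\langle G',m_\tau\rangle|)$. Each function
$$u_\tau(\alpha)=\langle G_\alpha,m_\tau\rangle-f_\tau+\rho\alpha^2/2$$
is convex on $[0,1]$, with slopes in $[-\rho,2\rho]$. So is $u=\max_\tau u_\tau$. Define
$$H(\alpha,s)=u(\alpha)-s\alpha-\min_{\alpha'\in[0,1]}\big(u(\alpha')-s\alpha'\big).$$
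This function is nonnegative and convex in each variable. In particular, $J_\alpha=\{s\in[-\rho,2\rho]:H(\alpha,s)\le\delta\}$ is an interval.

If $\tau$ is a $\delta$-maximizer at $G_\alpha$, the tangent to $u_\tau$ at $\alpha$ lies below $u$ and is within $\delta$ of $u$ at $\alpha$. Its slope $\langle\dot G_\alpha,m_\tau\rangle+\rho\alpha$ therefore belongs to $J_\alpha$. It follows that $\Delta(G_\alpha,\dot G_\alpha)\le|J_\alpha|$.

Every interval $J$ and real number $s_0$ satisfy $\int_J|s-s_0|\,ds\ge|J|^2/4$. Since $\partial_\alpha H=u'(\alpha)-s$ almost everywhere,
$$\int_0^1|J_\alpha|^2\,d\alpha\le4\int_{-\rho}^{2\rho}\int_0^1\mathbf 1\{H\le\delta\}\,|\partial_\alpha H|\,d\alpha\,ds\le24\rho\delta.$$
The last step uses that a nonnegative convex function has total variation at most $2\delta$ on its $\delta$-sublevel set. Finally, $\mathbb E\rho\le2\,\mathbb E\sup_\tau|\langle G,m_\tau\rangle|$. ∎

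*Proof of Theorem 3.3.* Let $t=n^{-1/4}$. We use the projected features $\Psi=\varphi\otimes\psi$ of §3.3, which satisfy $\|\Psi\|\le3$. The projected costs are bilinear forms in $\varphi$ and in $\psi$, each of norm at most 2. Hence there is an operator $Q$ with $\|Q\|\le4$ such that, for all probability measures $\gamma,\gamma'$,
$$\|K\gamma-\langle QM(\gamma),\Psi\rangle\|_\infty\le2/n,\qquad|B(\gamma,\gamma')-\langle QM(\gamma),M(\gamma')\rangle|\le2/n.\tag{14}$$

**Step 1: From the batch to the population.** Condition on $G$. Apply Lemma B.1 with $c_0=c_G$ and $R=48$, and add $1/n$ to $Z$. Then $\mathbb E[Z^2|G]\le C/n$.

For two costs and the same marginals, the Gibbs form of the solutions gives
$$\varepsilon\big(\mathrm{KL}(\pi_c|\pi_{c'})+\mathrm{KL}(\pi_{c'}|\pi_c)\big)=\int(c'-c)\,d(\pi_c-\pi_{c'}).$$
By Pinsker's inequality, $\|\pi_c-\pi_{c'}\|_1\le\|c-c'\|_\infty/\varepsilon$.

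By (1) and (14), the output $\gamma$ of the solver is therefore within $C/n$ in total variation of $\gamma_a$, where $a=-4QM(\gamma)$ has norm at most 48. Both have bounded densities, so their objectives also differ by at most $C/n$. In the same way, a population minimizer of $F+\int c_G$ is within $C/n$ of a member of the population family. Setting $\tilde\pi=\pi_a$ and comparing the two minimization problems, we obtain
$$\|M(\gamma-\tilde\pi)\|+|F(\gamma)-F(\tilde\pi)|\le CZ,\qquad F(\tilde\pi)+\int c_G\,d\tilde\pi\le\min_{\Pi(\mu,\nu)}\Big(F+\int c_G\Big)+CZ.\tag{15}$$

**Step 2: Removing the clipping.** Let $\mathcal T$ be the weakly compact set of couplings of $\mu,\nu$ with density at most $L$. Choose $L=L(\varepsilon)$ so that $\mathcal T$ contains the solutions of (QEOT) and all $\pi_a$, for every $G$. Since $\langle G,\Psi(x,y)\rangle$ is a centered Gaussian with variance at most 9,
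$$\mathbb E\sup_{\pi\in\mathcal T}|\langle G,M(\pi)\rangle|\le L\,\mathbb E\int|\langle G,\Psi\rangle|\,d(\mu\otimes\nu)\le3L.\tag{16}$$

For $\pi\in\mathcal T$, the integral $\int c_G\,d\pi$ differs from $t\langle G,M(\pi)\rangle$ by at most
$$V=Lt^4\int\langle G,\Psi\rangle^4\,d(\mu\otimes\nu),\qquad\text{and}\qquad\mathbb EV\le C/n.$$
So $\tilde\pi$ minimizes $F(\pi)+t\langle G,M(\pi)\rangle$ over $\mathcal T$ up to an error $CZ+2V$. Comparing with a solution of (QEOT) and using (15) and (16) gives
$$\mathbb EF(\gamma)\le F^\star+Ct+Cn^{-1/2}.\tag{17}$$

**Step 3: Agreement between batches.** Let $\mathcal D_G(\delta)$ be the diameter of the image under $M$ of the $\delta$-minimizers of $F+t\langle G,M\rangle$ on $\mathcal T$. Lemma 3.4, applied with $m=-M$ and $f=F/t$, together with (16) gives
$$\mathbb E\,\mathcal D_G(\delta)^2\le144L\delta/t.$$

Take a second batch, with corresponding quantities $\gamma',\tilde\pi',Z'$. The event $V>n^{-1/2}$ has probability at most $Cn^{-1/2}$. Outside it, $\tilde\pi$ and $\tilde\pi'$ are both $Wn^{-1/2}$-minimizers, where $W=2+C\sqrt n(Z+Z')$ satisfies $\mathbb E[W^2|G]\le C$. Splitting $W$ into dyadic ranges and applying Markov's inequality conditionally on $G$, we get
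$$\mathbb E\,\mathcal D_G(Wn^{-1/2})^2\le\sum_{j\ge1}\mathbb E\Big[\mathbb P(W>2^{j-1}|G)\,\mathcal D_G(2^jn^{-1/2})^2\Big]\le C\sum_{j\ge1}4^{-j}\frac{2^j}{t\sqrt n}\le\frac C{t\sqrt n}.$$
Since $M$ is bounded, (15) now gives $\mathbb E\|M(\gamma-\gamma')\|^2\le C/(t\sqrt n)$. By (14), the same bound holds for $\mathbb EB(\gamma-\gamma',\gamma-\gamma')$. Inserting this and (17) into (10) yields
$$\mathbb E\,\mathcal E(\bar\pi)\le C\Big(t+\frac1{t\sqrt n}\Big)\le Cn^{-1/4}.\qquad∎$$
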